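# ONE INEQUALITY GIVES THE DEPTH THRESHOLD FOR LEARNING A WICK CUBIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whether vanishing weight decay preserves a singular interaction depends on the depth of the network that learns it. Anonymous (2027) proved that depth-$L$ ReLU channel networks recover the Wick cube of a two-dimensional Gaussian free field exactly when $\lambda_\varepsilon C_\varepsilon^{3/L}\to0$, where $\lambda_\varepsilon$ is the penalty strength and $C_\varepsilon$ is the field variance at cutoff $\varepsilon$. We give a simpler proof of the full theorem. One integration by parts shows that the target sees only the intercepts of the network's affine pieces, and both sharp cost bounds follow from this identity. Shrinking the last layer alone then gives one quadratic inequality, which contains both the necessity of the threshold and erasure beyond it. The proof needs no heat-kernel estimate, no auxiliary bias-free network, and no general consistency theorem. We also give short proofs of that paper's realization-cost principle and of its limit law for cubic networks.

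## 1 INTRODUCTION

A trained network should gain nothing from shrinking its last layer. This observation is enough to explain why vanishing weight decay can erase a Wick cubic, once the correlation between the network and its target is written in a suitable form.

The result in question is the depth law of Anonymous (2027), which we call the *source*. Its Theorem 6.4 concerns the smoothed Wick cube $Y$ of a Gaussian free field. Approximating $Y$ by a depth-$L$ ReLU network costs a squared parameter norm of order $C_\varepsilon^{3/L}$. Learning is consistent exactly when $\lambda_\varepsilon C_\varepsilon^{3/L}\to0$, and the learned prediction tends to zero when this product diverges.

We show that the prediction $F$ of every near-minimizer satisfies

$$\boxed{\ \|F\|^2+c'_L\,\lambda_\varepsilon^{L}C_\varepsilon^{3}\,\langle F,Y\rangle^2\ \le\ \langle F,Y\rangle+o(1)\ }\tag{1}$$

for a constant $c'_L>0$. If $F\to Y$, the first and last terms have the same limit, so $\lambda_\varepsilon^LC_\varepsilon^3\to0$. If $\lambda_\varepsilon^LC_\varepsilon^3\to\infty$, the middle term absorbs the right side, so $F\to0$.

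Section 3 defines the problem, and Section 4 states the depth law with its two lemmas. Section 5 treats the source's other selection theorems (6.3, 4.1 and 6.1), none of which is needed for the depth law. Appendices A and B contain the complete proof of the depth law, including the construction of $Y$. No result of the source is assumed.

## 2 RELATED WORK

The first nonzero Hermite coefficient governs many limits of Gaussian functionals (Taqqu, 1975; Dobrushin & Major, 1979). The output of a ReLU network splits into an input-gradient term and a bias term (Srinivas & Fleuret, 2019). We connect these two facts by Gaussian integration by parts (Stein, 1981). Representation costs have been described for shallow univariate networks with penalized biases (Boursier & Flammarion, 2023) and for deep networks (Ongie & Parhi, 2026). The only earlier proof of the depth law known to us is the source's. Appendix D compares the two proofs and identifies what we borrow.

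## 3 THE LEARNING PROBLEM AND ITS CONTINUUM TARGET

### 3.1 FIELDS AND HERMITE COEFFICIENTS

Give $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ its normalized Lebesgue measure, and let $X$ be the centered Gaussian field with covariance $(1-\Delta)^{-1}$. For $0<\varepsilon\le1$, put

$$X_\varepsilon=e^{\varepsilon^2\Delta/2}X,\qquad C_\varepsilon=\sigma_\varepsilon^2=\mathbb E X_\varepsilon(x)^2=\sum_{k\in\mathbb Z^2}\frac{e^{-\varepsilon^2|k|^2}}{1+|k|^2},\qquad S=e^{\Delta}.$$

Thus $C_\varepsilon\ge1$, and $C_\varepsilon\to\infty$ as $\varepsilon\downarrow0$. Predictions lie in $\mathcal H=L^2(\Omega;L^2(\mathbb T^2))$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

Let $Z$ be a standard Gaussian variable and $H_n$ the probabilists' Hermite polynomials, so that $H_3(z)=z^3-3z$. For a function $g$ with $\mathbb E g(Z)^2<\infty$, write

$$\hat g_n=\mathbb E[g(Z)H_n(Z)],\qquad U_\varepsilon g=\sigma_\varepsilon^3\,S\,g(X_\varepsilon/\sigma_\varepsilon).$$

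In particular, $U_\varepsilon H_3=S[X_\varepsilon^3-3C_\varepsilon X_\varepsilon]$ is the smoothed Wick cube at cutoff $\varepsilon$.

**Lemma 3.1 (The target and the third Hermite coefficient).** *The limit $Y=\lim_{\varepsilon\downarrow0}U_\varepsilon H_3$ exists in $\mathcal H$ and is nonzero.*

*(a) There is a constant $K$ such that, for every $\varepsilon$ and every continuous $f$ of polynomial growth,*
$$|\langle Sf(X_\varepsilon),Y\rangle|\le K\sigma_\varepsilon^{-3}\,\big|\mathbb E[f(\sigma_\varepsilon Z)H_3(Z)]\big|.$$

*(b) If $\hat g_0=\hat g_1=\hat g_2=0$ and $\hat g_3=6$, then $U_\varepsilon g\to Y$.*

Appendix A proves the lemma.

### 3.2 OBJECTIVES AND CONSISTENCY

A model assigns to each parameter $\theta$ a prediction $F_\varepsilon(\theta)$ and a penalty $P_\varepsilon(\theta)\ge0$. Its objective is

$$J_\varepsilon(\theta)=\tfrac12\|F_\varepsilon(\theta)-Y\|^2+\tfrac{\lambda_\varepsilon}{2}P_\varepsilon(\theta),\qquad 0<\lambda_\varepsilon\to0.$$

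The first term is the *risk*. A sequence $\theta_\varepsilon$ is *near-minimizing* if $J_\varepsilon(\theta_\varepsilon)-\inf J_\varepsilon\to0$. It is a *recovery sequence* if $F_\varepsilon(\theta_\varepsilon)\to Y$. A near-minimizing sequence is *consistent* if it is a recovery sequence. All limits are taken as $\varepsilon\downarrow0$. Along a given sequence we abbreviate to $F,P,\lambda,C,\sigma$.

## 4 WHAT THE LAST LAYER REVEALS

Let $f_\theta:\mathbb R\to\mathbb R$ be a network with $L$ affine layers $u\mapsto W_ju+b_j$, separated by the ReLU $z_+=\max\{z,0\}$. Its hidden widths are arbitrary and finite. The prediction, the penalty, and the last layer's share of the penalty are

$$F_\varepsilon(\theta)=Sf_\theta(X_\varepsilon),\qquad P=\sum_{j=1}^L\big(\|W_j\|_{\rm F}^2+|b_j|^2\big),\qquad q=\|W_L\|_{\rm F}^2+|b_L|^2.$$

### 4.1 THE TARGET SEES ONLY INTERCEPTS

Throughout, a *piecewise affine* function is continuous and has finitely many pieces. Away from its knots, $I_f(x)=f(x)-xf'(x)$ is the intercept of the piece containing $x$.

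**Lemma 4.1 (Intercept identity).** *For piecewise affine $f$ and $\sigma>0$,*
$$\mathbb E[f(\sigma Z)H_3(Z)]=-\mathbb E[Z\,I_f(\sigma Z)].\tag{2}$$
*Consequently, every depth-$L$ network satisfies*
$$C_\varepsilon^3\,\langle F_\varepsilon(\theta),Y\rangle^2\le K^2L^2\,q\,(1+P)^{L-1}.\tag{3}$$

This explains the exponent $3/L$. Recovery requires intercepts of size $C^{3/2}$, and intercepts have degree at most $L$ in the parameters.

### 4.2 SHRINKING A NEAR-MINIMIZER

The second lemma is a one-sided form of the normal equation of ridge regression. It holds for any model and target in a real Hilbert space.

**Lemma 4.2 (Shrinking inequality).** *Suppose the zero prediction is available at zero penalty, and let $\theta_\varepsilon$ be near-minimizing. Let $q=q_\varepsilon\ge0$ be such that, for every $0<t<1$, the prediction $tF$ is available at penalty at most $P-(1-t)q$. Then $F$ is bounded, and*
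$$\lambda P\le\|Y\|^2+o(1),\qquad \|F\|^2+\tfrac12\lambda q\le\langle F,Y\rangle+o(1).\tag{4}$$

### 4.3 THE SHARP THRESHOLD

**Theorem 4.3 (Depth law; source Theorem 6.4).** *Fix $L\ge2$.*

1. *At each cutoff, the set of predictions of finite-width networks does not depend on $L$.*
2. *Every recovery sequence eventually has $P\ge c_LC_\varepsilon^{3/L}$, and some width-four recovery sequence has $P\le K_LC_\varepsilon^{3/L}$. The positive constants depend only on $L$.*
3. *If $\lambda_\varepsilon C_\varepsilon^{3/L}\to0$, every near-minimizing sequence is consistent. Otherwise none is. If $\lambda_\varepsilon C_\varepsilon^{3/L}\to\infty$, the predictions of every near-minimizing sequence tend to zero.*

*In particular, the schedule $\lambda_\varepsilon=\kappa/C_\varepsilon$ with $\kappa>0$ gives erasure for $L=2$, inconsistency for $L=3$, and consistency for $L\ge4$.*

Eliminating $q$ between (3) and (4) gives (1). Appendix B proves the two lemmas and the theorem.

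## 5 THE OTHER SELECTION LAWS

### 5.1 THE REALIZATION-COST PRINCIPLE

The source derives the depth law from a general principle. Here that principle is a separate consequence of Lemma 4.2.

**Theorem 5.1 (Vanishing-cost criterion; source Theorem 6.3).** *Consider a model in any real Hilbert space, with target $Y\ne0$ and with the zero prediction available at zero penalty. Suppose there is $a>0$ such that $tF_\varepsilon(\theta)$ is available at penalty at most $t^aP_\varepsilon(\theta)$, for all $\varepsilon$, $\theta$ and $0<t<1$. The following are equivalent:*

*(i) every near-minimizing sequence is consistent;*

*(ii) some near-minimizing sequence is consistent;*

*(iii) some recovery sequence has $\lambda_\varepsilon P_\varepsilon\to0$.*

*Suppose also that $s_\varepsilon\to\infty$, that some recovery sequence has $P_\varepsilon=O(s_\varepsilon)$, and that $|\langle F_\varepsilon,Y\rangle|\le Bs_\varepsilon^{-\nu}(1+P_\varepsilon^\nu)$ on bounded-risk sets, with $\nu>0$. Then (i)–(iii) are equivalent to $\lambda_\varepsilon s_\varepsilon\to0$. If $\lambda_\varepsilon s_\varepsilon\to\infty$, near-minimizing predictions tend to zero.*

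### 5.2 POLYNOMIAL NETWORKS

Now let $X$ consist of $d$ independent copies of the field, and fix $m\ge\binom{d+2}3$. The cubic network has prediction $S[\sum_{j\le m}a_j(v_j\cdot X_\varepsilon)^3+b\cdot X_\varepsilon]$ and penalty $\mathcal W+|b|^2$, where $\mathcal W=\sum_j(a_j^2+|v_j|^2)$.

For a symmetric third-order tensor $A$, let $(\operatorname{tr}A)_i=\sum_jA_{ijj}$. In the coordinates $A=\sum_ja_jv_j^{\otimes3}$ and $\beta=b+3C_\varepsilon\operatorname{tr}A$, the prediction is

$$\Phi_\varepsilon(A,\beta)=S\big[\langle A,X_\varepsilon^{\otimes3}\rangle_{\rm F}-3C_\varepsilon\operatorname{tr}A\cdot X_\varepsilon+\beta\cdot X_\varepsilon\big].$$

Appendix C.2 shows that $\Phi_\varepsilon$ converges to a linear map $\Phi$ with $\|\Phi(A,\beta)\|^2=\alpha\|A\|_{\rm F}^2+\gamma|\beta|^2$, where $\alpha,\gamma>0$. Take the target $\Phi(A_*,\beta_*)$. Let $A_{\rm H}$ be the orthogonal projection of $A_*$ onto $\ker\operatorname{tr}$, and put $A_{\rm T}=A_*-A_{\rm H}$ and $\kappa_d=(d+2)/3$. For $\mu\in[0,\infty]$, with $\infty\cdot0=0$, define

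$$Q_\mu(A,\beta)=\tfrac\alpha2\|A-A_*\|_{\rm F}^2+\tfrac\gamma2|\beta-\beta_*|^2+\tfrac\mu2|\operatorname{tr}A|^2,$$
$$w_\mu=\frac{\alpha}{\alpha+\kappa_d\mu},\qquad A_\mu=A_{\rm H}+w_\mu A_{\rm T}.$$

**Theorem 5.2 (Contraction law; source Theorem 4.1).** *Put $\mu_\varepsilon=9\lambda_\varepsilon C_\varepsilon^2$. Every near-minimizing sequence satisfies*
$$A-A_{\mu_\varepsilon}\to0,\qquad\beta\to\beta_*.$$
*Suppose in addition that $\mu_\varepsilon\to\tau\in[0,\infty]$. Then the objective, minimized over the parameters representing $(A,\beta)$, $\Gamma$-converges to $Q_\tau$, and $\min J_\varepsilon\to\min Q_\tau$. Near-minimizing predictions tend to $\Phi(A_\tau,\beta_*)$, and their risks tend to $\frac\alpha2(1-w_\tau)^2\|A_{\rm T}\|_{\rm F}^2$.*

The proof completes a square, and the first assertion does not require $\mu_\varepsilon$ to converge.

Finally, take $d=1$ and the target $Y$. The augmented network is $S[u_3(v_3X_\varepsilon)^3+u_5(v_5X_\varepsilon)^5+bX_\varepsilon]$, penalized by the sum of its five squared parameters. Write $a=u_3v_3^3$ and $c=u_5v_5^5$, and impose $|C_\varepsilon c|\le1$. Its cubic and linear Wick coefficients are $r_3=a+10C_\varepsilon c$ and $r_1=b+3C_\varepsilon a+15C_\varepsilon^2c$.

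**Corollary 5.3 (Architectural separation; source Theorem 6.1).** *Near-minimizers of the augmented network are consistent for every vanishing penalty. For $\lambda_\varepsilon=1/C_\varepsilon$, they satisfy $(r_3,r_1,C_\varepsilon c,a)\to(1,0,\frac15,-1)$. Without the quintic neuron, the same schedule gives $(r_3,r_1)\to(0,0)$ and limiting risk $\frac12\|Y\|^2$.*

## 6 DISCUSSION AND CONCLUSION

The depth law rests on two facts about the last layer. Correlation with the Wick cube requires that layer to carry weight, because each term of each intercept contains one of its parameters. Near-optimality bounds the same weight through $\langle F,Y-F\rangle$. Inequality (1) combines the two, and depth enters it only by counting factors in an intercept.

---

Appendix A constructs the target, and Appendix B proves the depth law. Appendix C proves the results of Section 5. Appendix D compares the arguments with earlier work.

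## A THE GAUSSIAN TARGET

We use two textbook results.

*Mehler's formula* (Janson, 1997). If $Z,Z'$ are jointly Gaussian standard variables with correlation $\rho$, and $g(Z),u(Z)$ are square integrable, then
$$\mathbb E[g(Z)u(Z')]=\sum_{n\ge0}\frac{\hat g_n\hat u_n}{n!}\rho^n.$$
The case $\rho=1$ is Parseval's identity. The only nonzero coefficient of $H_n$ is the $n$th, which equals $n!$.

*The Hausdorff–Young inequality on $\mathbb Z^2$* (Folland, 1995). Every $c\in\ell^{4/3}(\mathbb Z^2)$ is the sequence of Fourier coefficients of a function whose $L^4(\mathbb T^2)$ norm is at most $\|c\|_{\ell^{4/3}}$.

**Proof of Lemma 3.1.** The covariance of $X_\varepsilon(x)$ and $X_\delta(y)$ is $G_{\varepsilon,\delta}(x-y)$, and the kernel of $S^*S$ is $h(x-y)$, where

$$G_{\varepsilon,\delta}(x)=\sum_k\frac{e^{-(\varepsilon^2+\delta^2)|k|^2/2}}{1+|k|^2}e^{ik\cdot x},\qquad h(x)=\sum_ke^{-2|k|^2}e^{ik\cdot x}.$$

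Since $\sum_k(1+|k|^2)^{-4/3}<\infty$, dominated convergence and Hausdorff–Young make $(\varepsilon,\delta)\mapsto G_{\varepsilon,\delta}$ continuous from $[0,1]^2$ to $L^4$. The function $h$ is bounded, so

$$M_n(\varepsilon,\delta)=\int h\,G_{\varepsilon,\delta}^n\qquad(n=1,3)$$

is continuous on $[0,1]^2$. For positive cutoffs $M_n\ge1$, because both Fourier series have positive coefficients and constant term one. This bound extends to $[0,1]^2$ by continuity.

Fubini's theorem and Mehler's formula give

$$\langle U_\varepsilon g,U_\delta u\rangle=(\sigma_\varepsilon\sigma_\delta)^3\int h\sum_{n\ge0}\frac{\hat g_n\hat u_n}{n!}\Big(\frac{G_{\varepsilon,\delta}}{\sigma_\varepsilon\sigma_\delta}\Big)^n.\tag{A.1}$$

In particular, $\langle U_\varepsilon g,U_\delta H_3\rangle=\hat g_3M_3(\varepsilon,\delta)$. Taking $g=H_3$ shows that $U_\varepsilon H_3$ is Cauchy, and that its limit has $\|Y\|^2=6M_3(0,0)>0$. Taking $g(z)=\sigma_\varepsilon^{-3}f(\sigma_\varepsilon z)$ and letting $\delta\downarrow0$ proves (a), with $K=\max M_3$.

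For (b), the function $r=g-H_3$ has $\hat r_n=0$ for $n\le3$. Since $|G_{\varepsilon,\varepsilon}|\le C_\varepsilon$, equation (A.1) and Parseval's identity give

$$\|U_\varepsilon r\|^2\le C_\varepsilon^{-1}\,\|h\|_\infty\,\|G_{\varepsilon,\varepsilon}\|_{L^4}^4\,\mathbb E r(Z)^2\longrightarrow0.\qquad\square$$

## B THE DEPTH LAW

**Proof of Lemma 4.1.** Let $\phi$ be the standard Gaussian density and put $g(z)=f(\sigma z)$. Away from the knots,

$$\big(z^2\phi(z)g(z)\big)'=-\phi(z)\big[H_3(z)g(z)+z\,I_f(\sigma z)\big].$$

The function $z^2\phi g$ is continuous and vanishes at $\pm\infty$, so integration gives (2).

By induction over the layers, the line splits into finitely many intervals on each of which every preactivation is affine and does not change sign. On such an interval the $j$th ReLU layer acts as a fixed diagonal matrix $D_j$ with entries in $\{0,1\}$. Hence $f_\theta$ is piecewise affine, with intercept

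$$b_L+\sum_{j<L}(W_LD_{L-1})\cdots(W_{j+1}D_j)\,b_j.$$

Each of these $L$ terms has one factor from the last layer, of norm at most $\sqrt q$. It has at most $L-1$ other parameter factors, each of norm at most $\sqrt{1+P}$. Therefore $|I_{f_\theta}|\le L\sqrt q\,(1+P)^{(L-1)/2}$. Now (2), Lemma 3.1(a) and $\mathbb E|Z|\le1$ give (3). $\square$

**Proof of Lemma 4.2.** For small $\varepsilon$, bound $J_\varepsilon(\theta_\varepsilon)-\inf J_\varepsilon$ by $\eta\in(0,1)$, where $\eta\to0$. Comparison with the zero prediction gives $\|F-Y\|^2+\lambda P\le\|Y\|^2+2\eta$. This bounds $F$ and proves the first inequality. Comparison with $tF$ gives, after division by $1-t$,

$$(1+t)\|F\|^2+\lambda q\le2\langle F,Y\rangle+\frac{2\eta}{1-t}.$$

Take $t=1-\sqrt\eta$. $\square$

**Proof of Theorem 4.3.** *Prediction classes.* Every network is piecewise affine. Conversely, every piecewise affine function is a linear combination of hinges $(wx+b)_+$, since $1=(0x+1)_+$ and $x=x_+-(-x)_+$. Identity layers leave hinges unchanged, so such a function is a network of every depth $L\ge2$.

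*Lower cost.* Since $q\le1+P$, inequality (3) gives $(1+P)^L\ge C^3\langle F,Y\rangle^2/(KL)^2$. Along a recovery sequence, $\langle F,Y\rangle\to\|Y\|^2$ and $C\to\infty$. Thus any positive $c_L<(\|Y\|^2/(KL))^{2/L}$ works.

*Upper cost.* Let

$$\psi(z)=(z-1)_+-(-z-1)_+-p\,\big[z_+-(-z)_+\big],$$

and choose $p$ so that $\hat\psi_1=0$. The function is odd, so $\hat\psi_0=\hat\psi_2=0$. Its intercept is $-\operatorname{sign}(z)\mathbf 1_{|z|>1}$, so (2) gives $\hat\psi_3>0$. Lemma 3.1(b) therefore applies to $g=6\psi/\hat\psi_3$.

Realize $x\mapsto g(x/\sigma)$ by these four hinges, then $L-2$ identity layers, then a linear output. Only the first layer has nonzero biases. Since $\sigma\ge1$, the penalty is at most a constant $K_L$. Multiplying every parameter by $\sigma^{3/L}$ multiplies the output by $\sigma^3$ and the penalty by $C^{3/L}$. The resulting prediction is $U_\varepsilon g$, which tends to $Y$.

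*Selection.* Put $\Lambda=\lambda^LC^3=(\lambda C^{3/L})^L$. If $\Lambda\to0$, the network just constructed shows that $\inf J_\varepsilon\to0$. Every near-minimizing sequence is then consistent.

Now take any schedule and any near-minimizing sequence. Multiplying $(W_L,b_L)$ by $t\in(0,1)$ gives the prediction $tF$ at penalty $P-(1-t^2)q\le P-(1-t)q$, so Lemma 4.2 applies. Multiply (3) by $\lambda^L$ and use the first inequality in (4). For small $\varepsilon$,

$$\Lambda\langle F,Y\rangle^2\le K^2L^2\,\lambda q\,(\lambda+\lambda P)^{L-1}\le K^2L^2(1+\|Y\|^2)^{L-1}\,\lambda q.$$

Substituting this into the second inequality in (4) proves (1):

$$\|F\|^2+c'_L\Lambda\langle F,Y\rangle^2\le\langle F,Y\rangle+o(1),\qquad c'_L=\frac{1}{2K^2L^2(1+\|Y\|^2)^{L-1}}.$$

If $F\to Y$, then $\|F\|^2$ and $\langle F,Y\rangle$ both tend to $\|Y\|^2>0$, which forces $\Lambda\to0$. Also, $x-c'_L\Lambda x^2\le1/(4c'_L\Lambda)$ for every real $x$. Hence $\|F\|^2\le1/(4c'_L\Lambda)+o(1)$, and $\Lambda\to\infty$ forces $F\to0$.

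For $\lambda=\kappa/C$ we have $\Lambda=\kappa^LC^{3-L}$, which gives the three stated cases. $\square$

## C THE OTHER SELECTION LAWS

### C.1 THE VANISHING-COST CRITERION

**Proof of Theorem 5.1.** Condition (iii) gives $\inf J_\varepsilon\to0$, and hence (i). Near-minimizing sequences exist, so (i) implies (ii).

Put $a'=\min\{a,1\}$. Since $t^a\le1-a'(1-t)$ for $0<t<1$, Lemma 4.2 applies to every near-minimizing sequence with $q=a'P$. If $F\to Y$, then (4) gives $\lambda P\to0$. Thus (ii) implies (iii).

Under the further hypotheses, $\lambda s_\varepsilon\to0$ gives (iii). Near-minimizers have bounded risk, so they satisfy

$$|\langle F,Y\rangle|\le B\Big(\frac{\lambda P}{\lambda s_\varepsilon}\Big)^\nu+o(1).$$

Consistency therefore forces $\lambda s_\varepsilon=O(\lambda P)\to0$. If $\lambda s_\varepsilon\to\infty$, the right side tends to zero because $\lambda P$ is bounded, and (4) gives $F\to0$. $\square$

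### C.2 COMPLETING THE SQUARE

**Proof of Theorem 5.2.** *Features.* The cubes $v^{\otimes3}$ span the symmetric tensors, since a tensor orthogonal to all of them defines the zero polynomial. For a unit vector $v$,

$$\Phi_\varepsilon(v^{\otimes3},0)=\sigma^3SH_3(v\cdot X_\varepsilon/\sigma),\qquad\Phi_\varepsilon(0,v)=\sigma SH_1(v\cdot X_\varepsilon/\sigma).$$

The fields $v\cdot X_\varepsilon$ and $v'\cdot X_\delta$ have covariance $(v\cdot v')G_{\varepsilon,\delta}$. Mehler's formula and bilinearity give

$$\langle\Phi_\varepsilon(A,\beta),\Phi_\delta(A',\beta')\rangle=6M_3(\varepsilon,\delta)\langle A,A'\rangle_{\rm F}+M_1(\varepsilon,\delta)\,\beta\cdot\beta'.$$

Thus $\Phi_\varepsilon$ converges in operator norm, with $\alpha=6M_3(0,0)$ and $\gamma=M_1(0,0)$. Since $M_n\ge1$,

$$\|\Phi_\varepsilon(A,\beta)\|^2\ge\|A\|_{\rm F}^2+|\beta|^2.\tag{C.1}$$

*The square.* The adjoint of the contraction is $(\operatorname{tr}^*u)_{ijk}=(u_i\delta_{jk}+u_j\delta_{ik}+u_k\delta_{ij})/3$, so $\operatorname{tr}\operatorname{tr}^*=\kappa_dI$. Hence $\operatorname{tr}^*\operatorname{tr}$ is $\kappa_d$ times the orthogonal projection onto $(\ker\operatorname{tr})^\perp$. For finite $\mu$, the gradient of $Q_\mu$ therefore vanishes at $(A_\mu,\beta_*)$, and

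$$Q_\mu(A,\beta)-\min Q_\mu\ge\tfrac\alpha2\|A-A_\mu\|_{\rm F}^2+\tfrac\gamma2|\beta-\beta_*|^2.\tag{C.2}$$

Substitution gives $\min Q_\mu=\frac\alpha2(1-w_\mu)\|A_{\rm T}\|_{\rm F}^2$. This formula also holds for $\mu=\infty$.

*Comparison.* Write $\mu=\mu_\varepsilon$. The objective is $J_\varepsilon=E_\varepsilon+\frac\lambda2\mathcal W$, where

$$E_\varepsilon(A,\beta)=\tfrac12\|\Phi_\varepsilon(A,\beta)-\Phi(A_*,\beta_*)\|^2+\tfrac12\big|\sqrt\lambda\,\beta-\sqrt\mu\operatorname{tr}A\big|^2.$$

Suppose that either $E_\varepsilon$ or $Q_\mu$ is bounded along a sequence. Then $(A,\beta)$ is bounded, by (C.1) in the first case. It follows that $\sqrt\lambda\,\beta\to0$ and that $\sqrt\mu\operatorname{tr}A$ is bounded. Along every such sequence,

$$E_\varepsilon(A,\beta)-Q_\mu(A,\beta)\to0.\tag{C.3}$$

A fixed basis of $\binom{d+2}3\le m$ cubes represents the bounded family $A_\mu$ with bounded $\mathcal W$. Testing at $(A_\mu,\beta_*)$ gives $\inf J_\varepsilon\le\min Q_\mu+o(1)$. For any near-minimizer, (C.3) then gives

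$$\min Q_\mu\le Q_\mu(A,\beta)\le\inf J_\varepsilon+o(1)\le\min Q_\mu+o(1).$$

By (C.2), $A-A_\mu\to0$ and $\beta\to\beta_*$. The infimum of $J_\varepsilon$ is attained, because $J_\varepsilon$ is continuous and coercive in finitely many parameters. If $\mu\to\tau$, then $w_\mu\to w_\tau$, which gives the limits of the minima, predictions and risks.

For the $\Gamma$-limit, the least value of $\lambda\mathcal W$ representing $A$ tends to zero uniformly on bounded sets. By (C.3), the objective minimized over representations and $Q_\mu$ thus have the same lower and upper limits along every convergent sequence. For $Q_\mu$, the lower limit is at least the value of $Q_\tau$ at the limit point, and constant sequences attain that value. $\square$

### C.3 THE QUINTIC EXTENSION

**Proof of Corollary 5.3.** Apply Lemma 3.1(b) to $g=H_3+H_5/5=z^5/5-z^3$. The prediction $U_\varepsilon g$ is realized by the bounded admissible parameters $(u_3,v_3,u_5,v_5,b)=(-1,1,\frac1{5C},1,0)$. Hence $J_\varepsilon\to0$ along near-minimizers.

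Their predictions are $\Phi_\varepsilon(r_3,r_1)+Cc\,U_\varepsilon H_5$. By (A.1), the last term is orthogonal to the first and to $Y$. So $\Phi_\varepsilon(r_3-1,r_1)\to0$, and (C.1) gives $(r_3,r_1)\to(1,0)$.

If $\lambda=1/C$, then $b^2/C\to0$, so $r_3-5Cc=(r_1-b)/(3C)\to0$. Thus $Cc\to\frac15$ and $a=r_3-10Cc\to-1$. The last assertion is Theorem 5.2 with $d=m=1$ and $\tau=\infty$, where $A_{\rm H}=0$. $\square$

## D CLOSEST RELATED WORK

Theorems 4.3, 5.1 and 5.2 and Corollary 5.3 are results of Anonymous (2027). From that paper we also take the class-equality argument, the function $\psi$ with its width-four realization, the control of higher Hermite terms by a power of the covariance, and the idea of comparing with a shrunken prediction. The tensor algebra in Appendix C.2 and the argument in Appendix C.3 follow it as well. The proof of the depth law differs in four steps.

| Step | Source | This paper |
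|---|---|---|
| Covariance control | Heat-kernel estimates and a pointwise logarithmic envelope | One use of Hausdorff–Young |
| Lower cost | An auxiliary bias-free network, a perturbation bound, and the arithmetic–geometric mean inequality | The intercept identity (2) |
| Nondegeneracy of $\psi$ | Separate evaluation of Hermite integrals | The sign of the same identity |
| Necessity and erasure | Rescaling of all layers by powers $t^{1/L}$ and $t^{j/L}$, then a general theorem with an iterated limit and a separate erasure argument | Scaling of the last layer, then inequality (1) |

The last change is possible because (3) keeps the last-layer cost $q$ as a separate factor. For the contraction law, the source proves lower semicontinuity and attainment of the representation cost, reduces the problem, and identifies cluster points of minimizers. Equations (C.2) and (C.3) replace those steps.

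Lemma 3.1(b) is an elementary instance of the Hermite-rank reduction of Taqqu (1975) and Dobrushin & Major (1979). The intercept formula in Lemma 4.1 is the bias term in the decomposition of Srinivas & Fleuret (2019), and (2) is a special case of Gaussian integration by parts. Each is proved above in the form used.
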